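\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\S{\mathcal{S}}
\def\HS{\mathrm{HS}}

\begin{document}

\title{Smallest Expected Supremum of a Random Linear Combination of Localized Bandlimited Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum of $n$ consecutive shifts of the sinc kernel with independent random signs has expected supremum of order $\log\log n$. We determine how far this can be lowered by other real orthonormal pulses $\phi_k$ with the same frequency band. Suppose that $|\phi_k(t)|=O(\psi(r)/r)$ uniformly in $k$, where $r=1+|t-k|$, $\psi(r)$ is nondecreasing and $\psi(r)/r^{1/3}$ is nonincreasing. Then the smallest possible order of the expected supremum is
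\[
\int_1^{\log n}\frac{dr}{r\psi(r)} .
\]
Thus $\log\log n$ is optimal for pulses that decay like the sinc kernel, whereas a decay that is slower by a factor $(\log r)^{\gamma}$, $\gamma>1$, admits an orthonormal basis whose peak is bounded for all bounded coefficients. Among orthonormal bases whose elements are within $\varepsilon\le1$ of the sinc shifts in $L^2$, the infimum of the expected supremum is $\frac2\pi\log\min\{\log n,\varepsilon^{-2}\}+O(1)$.
\end{abstract}

{\bf AMS Classification Numbers:} 60G70, 42C05, 42C15, 94A12

\section{Introduction}

Let $PW$ be the space of real functions in $L^2(\R)$ with spectrum in $[-\pi,\pi]$. The shifts
\[
s_k(t)=\frac{\sin\pi(t-k)}{\pi(t-k)},\qquad k\in\Z,
\]
form an orthonormal basis of $PW$. They carry one symbol per unit of time with no excess bandwidth, but they can turn bounded symbols into a signal with arbitrarily high peaks. For pulses $\phi_k\in PW$ and random coefficients $a_k$, put
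\begin{equation}\label{defS}
\S_n=\sup_{t\in\R}\Big|\sum_{k=1}^n a_k\phi_k(t)\Big| .
\end{equation}
Boche, Farrell, Ledoux and Wiese \cite{BFLW} proved that $\E\S_n$ has order $\log\log n$ when $\phi_k=s_k$ and the $a_k$ are independent random signs.

We ask whether better pulses can remove this growth. We keep the band and the orthonormality, and we keep the $k$th pulse localized at time $k$, but we let its shape depend on $k$. We show that \emph{$\log\log n$ cannot be improved if the pulses decay uniformly like $1/|t-k|$, while the slower decay $(\log|t-k|)^\gamma/|t-k|$, $\gamma>1$, allows a peak that is bounded for all $n$ and all coefficients in $[-1,1]$}. We also find the optimal order between these cases. A basis with bounded peak can even be taken uniformly close to $\{s_k\}$ in $L^2$, so that a receiver which simply samples at the integers recovers random signs with a small mean square error.

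\section{Problem Formulation and Main Results}

On the unit interval no choice of orthonormal functions keeps the peak bounded. With random signs it is at least $\sqrt n$, and for uniformly bounded systems its expectation is at least of order $\sqrt{n\log n}$, by a theorem of Kashin and Tzafriri \cite{KT}. On the real line the energy can be spread over time, and the obstruction comes instead from the edge of the band.

This obstruction is known for systems of shifts. If the lattice shifts of finitely many functions form an orthonormal basis of a translation invariant space such as $PW$, then one of the functions satisfies $\int|t||\phi(t)|^2dt=\infty$. See Aldroubi, Sun and Wang \cite{ASW}, Tessera and Wang \cite{TW}, and Hardin, Northington and Powell \cite{HNP} for this and related theorems of Balian--Low type. It is also known that giving up the group structure can help. Bourgain \cite{Bou} constructed an orthonormal basis of $L^2(\R)$ with a time-frequency localization that no Gabor basis has, and Gr\"ochenig and Malinnikova \cite{GM} showed that it is optimal. These results concern $L^2$ moments. We are not aware of earlier work on the smallest value of \eqref{defS} for localized pulses that are not shifts.

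Call $\psi:[1,\infty)\to[1,\infty)$ \emph{admissible} if $\psi(1)=1$, $\psi(r)$ is nondecreasing and $\psi(r)/r^{1/3}$ is nonincreasing. Define
\[
w(u)=\frac{\psi(1+|u|)}{1+|u|},\qquad I(R)=\int_1^R\frac{dr}{r\psi(r)} .
\]
Our localization condition is
\begin{equation}\label{env}
|\phi_k(t)|\le A\,w(t-k)\qquad\text{for all $k$ and $t$.}
\end{equation}
The sinc shifts satisfy it with $\psi\equiv1$. Uniformity in $k$ matters here. Without it, one obtains a bounded peak from a basis of wavelet type in which some pulses are arbitrarily long and flat.

As in \cite{BFLW}, the $a_k$ are independent and symmetric, with $|a_k|\le M$ and $\E|a_k|\ge m>0$. We also consider
\[
\Lambda_n=\sup_{t\in\R}\sum_{k=1}^n|\phi_k(t)|,
\]
which is the largest peak that coefficients in $[-1,1]$ can produce. The letters $c$ and $C$ denote positive absolute constants. In particular, they do not depend on $\psi$.

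\begin{theorem}\label{main}
Let $\psi$ be admissible.

(i) Let $A\ge1$ and $n\ge n_0(A)$. If $\phi_1,\dots,\phi_n\in PW$ are orthonormal and satisfy \eqref{env}, then
\[
\E\S_n\ge\frac{c\,m}{A}\,I(\log n),\qquad \Lambda_n\ge\frac cA\,I(n).
\]
In place of orthonormality it suffices that $\|\sum x_k\phi_k\|_2^2\ge\sum x_k^2$ for all $x\in\R^n$.

(ii) There is an orthonormal basis $\{\phi_k\}_{k\in\Z}$ of $PW$ that satisfies \eqref{env} with $A=C$ and, for all $n\ge8$,
\[
\E\S_n\le CM\,I(\log n),\qquad \Lambda_n\le C\,I(n).
\]
Moreover, $\sup_t\sum_{k\in\Z}|\phi_k(t)|\le C\,I(\infty)$.
\end{theorem}

Hence an orthonormal basis of $PW$ with bounded peak and envelope $O(w)$ exists if and only if $I(\infty)<\infty$. The functions $\psi(r)=(1+\frac{\log r}{3\gamma})^\gamma$, $\gamma>0$, are admissible, and we obtain the following orders.

\begin{center}
\begin{tabular}{l|c|c}
decay at distance $r$ & smallest $\E\S_n$ & smallest $\Lambda_n$\\ \hline
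$1/r$ & $\log\log n$ & $\log n$\\
$(\log r)^\gamma/r$, \ $0<\gamma<1$ & $(\log\log n)^{1-\gamma}$ & $(\log n)^{1-\gamma}$\\
$(\log r)/r$ & $\log\log\log n$ & $\log\log n$\\
$(\log r)^\gamma/r$, \ $\gamma>1$ & $1$ & $1$
\end{tabular}
\end{center}

The second theorem says how far the pulses must move from the sinc shifts in order to lower the peak. It is sharp up to an additive constant.

\begin{theorem}\label{close}
Let $0<\varepsilon\le1$ and $n\ge8$, and let the $a_k$ be independent uniform signs.

(i) If $\phi_1,\dots,\phi_n\in PW$ and $\frac1n\sum_{k=1}^n\|\phi_k-s_k\|_2^2\le\varepsilon^2$, then
\[
\E\S_n\ge\frac2\pi\log\min\{\log n,\varepsilon^{-2}\}-C .
\]

(ii) Let $\psi$ be admissible with $I(\infty)<\infty$. There is an orthonormal basis $\{\phi_k\}_{k\in\Z}$ of $PW$ that satisfies \eqref{env} with $A=C$ and
\[
\sup_k\|\phi_k-s_k\|_2\le\varepsilon,\qquad
\sup_t\sum_{k\in\Z}|\phi_k(t)|\le\frac4\pi\log\frac1\varepsilon+C\,I(\infty).
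\]

(iii) The infimum of $\E\S_n$ over the orthonormal bases of $PW$ with $\sup_k\|\phi_k-s_k\|_2\le\varepsilon$ differs from $\frac2\pi\log\min\{\log n,\varepsilon^{-2}\}$ by at most $C$.
\end{theorem}

The growth in \cite{BFLW} is attributed there to the fact that the sinc kernel is not integrable. This fact constrains every orthonormal basis of $PW$. Since $s_0(t)=\sum_k\phi_k(0)\phi_k(t)$, at least one of
\[
\sup_t\sum_k|\phi_k(t)|\qquad\text{and}\qquad\sup_k\|\phi_k\|_1
\]
is infinite. For shifts of one bandlimited kernel the two quantities are comparable. In general they are not, and only the first governs the peak.

The following heuristic explains why a slower decay helps. The band edge forces an average pulse to have energy of order $1/r$ at distances between $r$ and $2r$. In the sinc basis every pulse supplies this energy through a tail of height $1/r$, and each octave of $r$ adds a constant to $\sum_k|\phi_k(t)|$. The same energy can be supplied by a fraction $\psi(r)^{-2}$ of the pulses, with tails of height $\psi(r)/r$. Each octave then adds only $1/\psi(r)$. Finally, $n$ random signs are likely to follow the worst pattern somewhere over a length of order $\log n$, which gives the upper limit of the integral.

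\section{Proof of Main Results}

The core of the argument consists of two deterministic propositions. The first constructs the basis, and the second shows that no system does better. A lemma on random signs then leads to Theorem~\ref{main}. For Theorem~\ref{close} we insert a rescaled copy of the basis into a narrow range of frequencies at the band edge.

We write $X\lesssim Y$ for $X\le CY$. For admissible $\psi$, the function $w(u)$ is nonincreasing in $|u|$, and
\begin{equation}\label{wfacts}
\frac1{1+|u|}\le w(u)\le\frac1{(1+|u|)^{2/3}},\qquad w(u/P)\le P\,w(u)\quad(P\ge1).
\end{equation}
Separating the terms with $|x-j|\le|x-y|/2$ from the others, we get
\begin{equation}\label{conv}
\sum_{j\in\Z}\frac{w(j-y)}{(1+|x-j|)^2}\lesssim w(x-y)\qquad(x,y\in\R).
\end{equation}
The bound $\psi(r)\le r^{1/3}$ and the substitution $r\mapsto r^p$ give
\begin{equation}\label{Ifacts}
I(2)\ge\tfrac12,\qquad I(R^p)\le p\,I(R)\quad(p\ge1).
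\end{equation}

\begin{proposition}\label{construct}
For each admissible $\psi$ there is an orthonormal basis $\{\phi_k\}_{k\in\Z}$ of $PW$ such that $|\phi_k(t)|\lesssim w(t-k)$ and
\begin{equation}\label{local}
\sum_{k:\,|k-t|\le R}|\phi_k(t)|\lesssim I(R)\qquad(t\in\R,\ R\ge2).
\end{equation}
\end{proposition}

We start from a basis that has many short pulses and a few long ones, and we share each long pulse among many short ones by an orthogonal matrix. Mixing of this kind goes back to Olevskii \cite{Ole} and also underlies \cite{Bou}. Here it must keep the short pulses localized and their absolute sum bounded. The Helmert matrices \cite{Lanc} do both.

\begin{proof}
We first choose the scales. For $i\ge1$ let $r_i$ be the least element of $\{1,2,4,\dots\}$ with $\psi(r_i)\ge2^{i-1}$, and let $r_i=\infty$ if there is none. Then $r_1=1$. If $r_i$ is finite, minimality and admissibility give $\psi(r_i)\le2^{i-2/3}$, and hence $r_{i+1}\ge4r_i$. Put
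\[
P_0=1,\qquad P_i=16r_i,\qquad N_i=4^{1-i}r_i\qquad(i\ge1).
\]
From now on $i$ ranges over the indices with $P_i<\infty$. For such $i\ge1$ the number $N_i$ is a positive integer, and
\begin{equation}\label{scales}
\frac{N_i}{P_i}=4^{-i-1},\qquad 2^{i-1}\le\psi(r)\le2^{i+2}\quad(P_i\le r<P_{i+1}).
\end{equation}

Let $D_i=\{k\in\Z:P_i\text{ divides }3k+1\}$, and let $D_{i+1}=\emptyset$ if $P_{i+1}=\infty$. Since $P_i$ is a power of two, $D_i$ is a residue class modulo $P_i$. These classes are nested, and $3k+1$ is never zero. Therefore the sets
\[
\Gamma_i=D_i\setminus D_{i+1},\qquad i\ge0,
\]
partition $\Z$.

We use two lemmas, which follow this proof. Lemma~\ref{base} gives an orthonormal basis $\{g_k\}_{k\in\Z}$ of $PW$ with
\begin{equation}\label{gbound}
|g_k(t)|\lesssim\frac{\sqrt{P_i}}{(P_i+|t-k|)(1+|t-k|/P_{i+1})}\qquad(k\in\Gamma_i).
\end{equation}
As $P_1=16$, we have $|g_k(t)|\lesssim(1+|t-k|)^{-2}$ for $k\in\Gamma_0$. These are the short pulses. Lemma~\ref{blocks} attaches to each $k\in\Gamma_i$, $i\ge1$, a block of $N_i$ distinct integers $k_1,\dots,k_{N_i}$ such that different blocks are disjoint and
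\begin{equation}\label{block}
k_1=k,\qquad k_p\in\Gamma_0\cap(k,k+4p]\quad(2\le p\le N_i).
\end{equation}

The Helmert matrix of order $N$ has first row $H_{1l}=N^{-1/2}$, and for $2\le p\le N$,
\[
H_{pl}=\frac1{\sqrt{p(p-1)}}\times
\begin{cases}-1,&l<p,\\ p-1,&l=p,\\ 0,&l>p.\end{cases}
\]
Its rows are orthonormal. On each block we take $N=N_i$ and define
\begin{equation}\label{defphi}
\phi_{k_l}=N_i^{-1/2}g_k+\sum_{p=2}^{N_i}H_{pl}\,g_{k_p},\qquad 1\le l\le N_i .
\end{equation}
An integer $j$ in no block belongs to $\Gamma_0$, and we set $\phi_j=g_j$. Then $\{\phi_j\}_{j\in\Z}$ is an orthonormal basis of $PW$. For $p\ge2$ we have
\begin{equation}\label{Hfacts}
\sum_l|H_{pl}|\le2,\qquad |H_{pl}|\lesssim\frac1{1+|k_p-k_l|}\le w(k_p-k_l),
\end{equation}
because for $l<p$ we have $|H_{pl}|\le2/p$ and, by \eqref{block}, $|k_p-k_l|\le4p$.

Next we check the envelope. By \eqref{Hfacts} and \eqref{conv}, the sum over $p$ in \eqref{defphi} is $O(w(t-k_l))$. Since $|k_l-k|\le4N_i\le P_i/4$, the bounds \eqref{gbound} and \eqref{scales} give
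\[
N_i^{-1/2}|g_k(t)|\lesssim\frac{2^i}{P_i+|t-k_l|}
\lesssim\frac{\psi(P_i+|t-k_l|)}{P_i+|t-k_l|}\le w(t-k_l).
\]
Thus $|\phi_j(t)|\lesssim w(t-j)$ for every $j$.

It remains to prove \eqref{local}. If the block of $k\in\Gamma_i$ meets $[t-R,t+R]$, then $|k-t|\le R+P_i$. Summing \eqref{defphi} over these blocks and using \eqref{Hfacts}, we find
\[
\sum_{|j-t|\le R}|\phi_j(t)|\le2\sum_{j\in\Gamma_0}|g_j(t)|
+\sum_{i\ge1}\sqrt{N_i}\sum_{\substack{k\in\Gamma_i\\|k-t|\le R+P_i}}|g_k(t)| .
\]
The first term on the right is bounded. For each integer $\nu\ge1$, at most two elements of $\Gamma_i$ satisfy $(\nu-1)P_i\le|k-t|<\nu P_i$. By \eqref{gbound}, the $i$th summand of the second term is therefore at most a constant times
\[
2^{-i}\sum_{1\le\nu\le R/P_i+2}\frac1\nu\min\Big\{1,\frac{P_{i+1}}{\nu P_i}\Big\}
\lesssim2^{-i}+2^{-i}\int_{[P_i,P_{i+1})\cap[1,R]}\frac{dr}r .
\]
By \eqref{scales}, $2^{-i}\le4/\psi(r)$ on the range of integration. The sum over $i$ is thus at most $1+4I(R)\lesssim I(R)$.
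\end{proof}

The basis in the first lemma is built from the local cosine and sine bases of Coifman and Meyer \cite{CM}. Using them on a symmetric partition of the frequency axis is the construction of Laeng \cite{Lae}; see also \cite{AWW}. We give the details because we need a uniform bound and a particular labelling.

\begin{lemma}\label{base}
With $P_i$ and $\Gamma_i$ as above, $PW$ has an orthonormal basis $\{g_k\}_{k\in\Z}$ that satisfies \eqref{gbound}.
\end{lemma}

\begin{proof}
Put $\xi_i=\pi-\pi/P_i$, with $\xi_{i+1}=\pi$ if $P_{i+1}=\infty$. The intervals $[\xi_i,\xi_{i+1})$ partition $[0,\pi)$. Since $P_{i+1}\ge4P_i$, their lengths $\ell_i$ satisfy $3\pi/(4P_i)\le\ell_i\le\pi/P_i$.

Fix a smooth nondecreasing function $\beta$ that vanishes on $(-\infty,-1]$ and satisfies $\beta(x)^2+\beta(-x)^2=1$. On $[0,\pi]$ let
\[
b_i(\xi)=\beta\big(P_i(\xi-\xi_i)\big)\,\beta\big(P_{i+1}(\xi_{i+1}-\xi)\big),
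\]
where the first factor is omitted if $i=0$ and the second if $P_{i+1}=\infty$. The transition intervals $|\xi-\xi_i|<1/P_i$, $i\ge1$, are disjoint and lie in $(0,\pi)$. Set $x_{ij}=\pi(j+\frac12)/\ell_i$ for $j\in\Z$.

Each of the two families
\[
\sqrt{2/\ell_i}\;b_i(\xi)\cos\big(x_{ij}(\xi-\xi_i)\big),\qquad
\sqrt{2/\ell_i}\;b_i(\xi)\sin\big(x_{ij}(\xi-\xi_i)\big)\qquad(i,j\ge0)
\]
is an orthonormal basis of $L^2(0,\pi)$. Indeed, this holds if $b_i$ is replaced by the indicator of $[\xi_i,\xi_{i+1})$. The cosines are even about $\xi_i$ and odd about $\xi_{i+1}$. Hence the indicators are turned into the $b_i$ by the orthogonal operator that multiplies each pair of values $(h(\xi_i+y),h(\xi_i-y))^T$, for $i\ge1$ and $0<y<1/P_i$, by
\[
\begin{pmatrix}\beta(P_iy)&-\beta(-P_iy)\\ \beta(-P_iy)&\beta(P_iy)\end{pmatrix}.
\]
The sines have the opposite parities, and for them we use the transposed matrix.

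The map $(h_1,h_2)\mapsto\pi^{-1/2}\int_0^\pi(h_1(\xi)\cos t\xi+h_2(\xi)\sin t\xi)\,d\xi$ is an isometry of the real space $L^2(0,\pi)^2$ onto $PW$. Pair each cosine with plus or minus the corresponding sine, and divide by $\sqrt2$. Since $x_{i,-j-1}=-x_{ij}$, the images are
\[
g_{ij}(t)=\frac1{\sqrt{\pi\ell_i}}\int_0^\pi b_i(\xi)\cos\big((t-x_{ij})\xi+x_{ij}\xi_i\big)\,d\xi,\qquad i\ge0,\ j\in\Z,
\]
and they form an orthonormal basis of $PW$.

For $i\ge1$ extend $b_i$ to $\R$ by zero. For $i=0$ we have $\xi_0=0$, so we may first extend $b_0$ evenly and halve the integral. In both cases the extension has integral $O(1/P_i)$ and total variation $2$. If $P_{i+1}<\infty$, it is also smooth, with $\|b_i''\|_1\lesssim P_{i+1}$. With $u=t-x_{ij}$, integration by parts gives
\[
|g_{ij}(t)|\lesssim\sqrt{P_i}\,\min\Big\{\frac1{P_i},\frac1{|u|},\frac{P_{i+1}}{u^2}\Big\}
\lesssim\frac{\sqrt{P_i}}{(P_i+|u|)(1+|u|/P_{i+1})}.
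\]

List $\Gamma_i$ in increasing order as $(\kappa_{ij})_{j\in\Z}$, where $\kappa_{i0}$ is its least nonnegative element. The number of elements of $\Gamma_i$ in an interval of length $L$ differs by at most $2$ from $L(1/P_i-1/P_{i+1})=L\ell_i/\pi$. Therefore $|\kappa_{ij}-x_{ij}|\le3\pi/\ell_i\le4P_i$. Changing $u$ by at most $4P_i$ alters the last bound by a bounded factor. We obtain \eqref{gbound} by giving $g_{ij}$ the label $\kappa_{ij}$.
\end{proof}

\begin{lemma}\label{blocks}
The integers $k_p$ in \eqref{block} can be chosen so that they are all distinct, as $k$ ranges over $\bigcup_{i\ge1}\Gamma_i$ and $p$ over the indices of its block.
\end{lemma}

\begin{proof}
For $k\in\Gamma_i$, $i\ge1$, and $2\le p\le N_i$, let $Q_{k,p}=\{k+1,\dots,k+4p\}$. We need distinct representatives of the finite sets $Q_{k,p}\cap\Gamma_0$. By Hall's theorem for families of finite sets \cite{Hall}, they exist if, for every finite $q$, any $q$ of these sets together contain at least $q$ elements.

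A finite union of sets $Q_{k,p}$ splits into maximal runs of consecutive integers, and each $Q_{k,p}$ in the union lies in one run. It is therefore enough to show that for every $Q=\{x+1,\dots,x+L\}$ with $L\ge8$, the number of pairs $(k,p)$ with $Q_{k,p}\subset Q$ is at most $|Q\cap\Gamma_0|$.

Such a pair has $x\le k<x+L$ and $p\le L/4$. If $P_i\le L$, there are at most $2L/P_i$ choices of $k\in\Gamma_i$. By \eqref{scales}, these indices $i$ account for at most $2L\sum_{i\ge1}N_i/P_i\le L/6$ pairs. The sets $\Gamma_i$ with $P_i>L$ all lie in one residue class with modulus greater than $L$. Together they supply at most one $k$, and so at most $L/4$ pairs. The total is less than $L/2$, while $|Q\cap\Gamma_0|\ge L-L/16-1\ge L/2$.
\end{proof}

We turn to the lower bound. Its first step is a count of degrees of freedom in the manner of Landau \cite{Land}. It shows that $n$ localized pulses cannot avoid the frequencies near $\pi$.

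\begin{proposition}\label{lower}
Let $A\ge1$. Suppose that $\phi_1,\dots,\phi_n\in PW$ satisfy \eqref{env} for an admissible $\psi$, and that $\|\sum x_k\phi_k\|_2^2\ge\sum x_k^2$ for all $x\in\R^n$. Then for $R_0(A)\le R\le n$,
\[
\mathcal L(R):=\frac1n\sum_{k=1}^n\int_{-R}^R|\phi_k(k+u)|\,du\ge\frac cA\,I(R).
\]
\end{proposition}

\begin{proof}
We work in complex $L^2(\R)$. Define $Tx=\sum x_k\phi_k$ for $x\in\mathbb C^n$. As the $\phi_k$ are real, $\|Tx\|\ge\|x\|$ also holds for complex $x$. The orthogonal projection $\Pi$ onto the range of $T$ has rank $n$, and $\Pi=TT'$ with $\|T'\|\le1$. For every bounded operator $X$, the Hilbert--Schmidt norm thus satisfies
\begin{equation}\label{HS}
\|X\Pi\|_\HS^2\le\|XT\|_\HS^2=\sum_{k=1}^n\|X\phi_k\|_2^2 .
\end{equation}

Let $24\pi An^{-1/6}\le\theta\le1$. Let $F$ be the projection onto the frequencies in $[-\pi,\pi-\theta]$, and let $\chi$ be multiplication by the indicator of $[\frac12,n+\frac12]$. Plancherel's theorem gives $\|F\chi\|_\HS^2=n(1-\frac\theta{2\pi})$. By \eqref{HS} and \eqref{wfacts},
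\[
\|(1-\chi)\Pi\|_\HS^2\le2A^2\sum_{k=1}^n\int_{k-1/2}^\infty\frac{du}{(1+u)^{4/3}}\le9A^2n^{2/3}.
\]
Consequently
\[
\|F\Pi\|_\HS\le\|F\chi\|_\HS+\|(1-\chi)\Pi\|_\HS
\le\sqrt n\Big(1-\frac\theta{4\pi}+3An^{-1/6}\Big)\le\sqrt n\Big(1-\frac\theta{8\pi}\Big).
\]
Since $\|F\Pi\|_\HS^2+\|(1-F)\Pi\|_\HS^2=n$, another use of \eqref{HS} yields
\begin{equation}\label{edge}
\sum_{k=1}^n\|(1-F)\phi_k\|_2^2\ge\frac{n\theta}{8\pi}.
\end{equation}

Multiplication by $e^{\mathrm i\theta(t-k)}$ moves the frequencies in $(\pi-\theta,\pi]$ beyond $\pi$, where $\phi_k$ has no spectrum. Hence $\|(1-F)\phi_k\|_2\le\|(e^{\mathrm i\theta(t-k)}-1)\phi_k\|_2$. Put
\[
\rho(u)=\frac1n\sum_{k=1}^n\phi_k(k+u)^2,\qquad Y=R^{1/7}.
\]
If $R_0(A)\ge(24\pi A)^{42}$, then $\theta=1/r$ is an allowed value for every $r\in[1,Y]$. From \eqref{edge} and $|e^{\mathrm ix}-1|^2\le4\min\{1,x^2\}$ we obtain
\[
\int_\R\min\{1,u^2/r^2\}\,\rho(u)\,du\ge\frac1{32\pi r}\qquad(1\le r\le Y).
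\]
Divide by $\psi(r)$ and integrate over $r$. This gives
\begin{equation}\label{Kint}
\int_\R K(u)\rho(u)\,du\ge\frac{I(Y)}{32\pi},\qquad\text{where}\quad
K(u)=\int_1^Y\min\Big\{1,\frac{u^2}{r^2}\Big\}\frac{dr}{\psi(r)} .
\end{equation}

We have $K\le Y$. Moreover, with $v=1+|u|$, admissibility gives $\psi(r)\ge\psi(v)(r/v)^{1/3}$ for $r\le v$ and $\psi(r)\ge\psi(v)$ for $r\ge v$. Therefore
\[
K(u)\le\frac{v^{1/3}}{\psi(v)}\int_0^v\frac{dr}{r^{1/3}}+\frac{v^2}{\psi(v)}\int_v^\infty\frac{dr}{r^2}=\frac5{2w(u)} .
\]
By \eqref{env}, $K(u)\phi_k(k+u)^2\le\frac52A|\phi_k(k+u)|$. We use this in \eqref{Kint} for $|u|\le R$. For $|u|>R$ we use $K\le Y$ and $\int_{|u|>R}\rho\le6A^2R^{-1/3}$. As $I(Y)\ge I(R)/7$, we arrive at
\[
\frac{I(R)}{224\pi}\le\frac52A\,\mathcal L(R)+6A^2R^{-4/21}.
\]
Since $I(R)\ge\frac12$, the last term is at most half of the left side once $R_0(A)$ is large enough.
\end{proof}

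The lower bound in \cite{BFLW} comes from an interval of logarithmic length on which the signs are favorable. The next lemma adapts that idea to arbitrary pulses. A symmetry argument removes the need to estimate the terms outside the interval.

\begin{lemma}\label{signs}
Let $\phi_1,\dots,\phi_n\in PW$, let $R$ be an integer with $1\le R\le\frac13\log n$, and let $\tau\in[0,1)$. Then
\[
\E\S_n\ge m\Big(1-\frac C{\sqrt n}\Big)\frac1n\sum_{k=1}^n\sum_{j=-R}^{R-1}|\phi_k(k+j+\tau)| .
\]
\end{lemma}

\begin{proof}
We may assume that $a_k=\sigma_k|a_k|$, where $\sigma_k$, $k\in\Z$, are independent uniform signs, independent of the $|a_k|$. Let $f=\sum_{k=1}^na_k\phi_k$, and put $\phi_k=0$ and $|a_k|=M$ for $k\notin[1,n]$. For $x\in\Z$ let
\[
B_x=\{x-R+1,\dots,x+R\},\qquad \lambda_x=\sum_{k\in B_x}|\phi_k(x+\tau)| .
\]
The double sum in the statement equals $\sum_x\lambda_x$. The integers $x$ with $\lambda_x\ne0$ lie in $[1-R,n+R-1]$. This range is covered by $2R$ disjoint arithmetic progressions with difference $2R$ and length $q=\lceil n/(2R)\rceil+1$.

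Fix one progression. Its sets $B_x$ are disjoint. Let $G_x$ be the event that $(\sigma_k)_{k\in B_x}$ equals $(\operatorname{sgn}\phi_k(x+\tau))_{k\in B_x}$ or its negative, where $\operatorname{sgn}0=1$. These $q$ events are independent, and each has probability $2^{1-2R}$. Let $Z$ be the number of them that occur. Let $W_x=1/Z$ on $G_x$ and $W_x=0$ otherwise. Then $\sum_xW_x\le1$, and by symmetry $\E W_x=\P(Z\ge1)/q$.

Write $f(x+\tau)=X+X'$, where $X$ collects the terms with $k\in B_x$. Reversing all signs in $B_x$ preserves the joint law, leaves $W_x$ and $X'$ unchanged, and replaces $X$ by $-X$. We have $|X+X'|+|-X+X'|\ge2|X|$, and on $G_x$ we have $|X|=\sum_{k\in B_x}|a_k||\phi_k(x+\tau)|$. Hence
\[
\E\big(W_x|f(x+\tau)|\big)\ge\E\big(W_x|X|\big)\ge m\lambda_x\frac{\P(Z\ge1)}q .
\]
The left sides add up to at most $\E\S_n$ over the progression. Averaging over the $2R$ progressions, we get
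\[
\E\S_n\ge\frac{m\,\P(Z\ge1)}{2Rq}\sum_{x\in\Z}\lambda_x .
\]
Finally, $2Rq\le n+4R$, and $4^R\le\sqrt n$ gives $\P(Z=0)\le\exp(-q2^{1-2R})\le\exp(-\sqrt n/R)$.
\end{proof}

For the upper bounds we separate near and distant terms, as in \cite{BFLW}. If each of $V_1,\dots,V_q$ has the form $\sum x_ka_k$ with $\sum x_k^2\le v$, then $\E e^{\lambda V_l}\le e^{\lambda^2M^2v/2}$ for real $\lambda$, by Hoeffding's bound \cite{Hoe}. Jensen's inequality then gives the standard estimate
\begin{equation}\label{maxineq}
\E\max_{l\le q}|V_l|\le M\sqrt{2v\log(2q)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Take $R=\lfloor\frac13\log n\rfloor$ in Lemma~\ref{signs} and integrate over $\tau\in[0,1)$. For large $n$ this gives $\E\S_n\ge\frac m2\mathcal L(R)$. For $n\ge n_0(A)$ we also have $R\ge R_0(A)$ and $R^2\ge\log n$, so that $I(R)\ge\frac12I(\log n)$ by \eqref{Ifacts}. Proposition~\ref{lower} gives the first bound. The second follows from the same proposition with $R=n$, because
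\[
n\,\mathcal L(n)\le\int_{-n}^{2n}\sum_{k=1}^n|\phi_k(t)|\,dt\le3n\Lambda_n .
\]

(ii) Take the basis of Proposition~\ref{construct}. Letting $R\to\infty$ in \eqref{local} proves the last assertion. For $|t|\ge2n^2$, \eqref{wfacts} gives
\begin{equation}\label{far}
\sum_{k=1}^n|\phi_k(t)|\lesssim n\cdot n^{-4/3}\le1 .
\end{equation}
For $|t|<2n^2$ we apply \eqref{local} with $R=n^3$. Thus $\Lambda_n\lesssim I(n^3)\lesssim I(n)$.

Now let $f=\sum_{k=1}^na_k\phi_k$. Bernstein's inequality $\|f'\|_\infty\le\pi\|f\|_\infty$ implies $\|f\|_\infty\le2\sup_{t\in\Z/4}|f(t)|$. By \eqref{far}, we only need to treat the $O(n^2)$ points of $\Z/4$ with $|t|<2n^2$. Put $R=(\log n)^3$. At each of these points, the terms with $|k-t|\le R$ contribute $O(M\,I(\log n))$, by \eqref{local} and \eqref{Ifacts}. For the remaining terms,
\[
\sum_{|k-t|>R}\phi_k(t)^2\lesssim R^{-1/3}=\frac1{\log n}.
\]
By \eqref{maxineq}, the expected maximum of their contribution is $O(M)$. Since $I(\log n)\ge\frac12$, we conclude that $\E\S_n\lesssim M\,I(\log n)$.
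\end{proof}

\begin{proof}[Proof of Theorem~\ref{close}]
(i) By enlarging $C$ we may assume that $n$ is large. Let $R=\lfloor\min\{\varepsilon^{-2},\frac13\log n\}\rfloor$. Every $h\in PW$ satisfies $\sum_jh(j+\frac12)^2=\|h\|_2^2$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{j=-R}^{R-1}|\phi_k(k+j+\tfrac12)|
&\ge\sum_{j=-R}^{R-1}\frac1{\pi|j+\frac12|}-\sqrt{2R}\,\|\phi_k-s_k\|_2\\
&\ge\frac2\pi\log R-\sqrt{2R}\,\|\phi_k-s_k\|_2 .
\end{align*}
The average over $k$ is at least $\frac2\pi\log R-\sqrt2$. The claim follows from Lemma~\ref{signs} with $\tau=\frac12$, since $R\ge\frac16\min\{\log n,\varepsilon^{-2}\}$.

(ii) We first describe a subspace near the band edge. Let $\Phi$ be Meyer's scaling function \cite{Mey}, given by $\widehat\Phi(\xi)=\beta(3-3|\xi|/\pi)$, and let $\widetilde\Phi$ be its Hilbert transform:
\[
\Phi(x)=\frac1\pi\int_0^{4\pi/3}\widehat\Phi(\xi)\cos x\xi\,d\xi,\qquad
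\widetilde\Phi(x)=\frac1\pi\int_0^{4\pi/3}\widehat\Phi(\xi)\sin x\xi\,d\xi .
\]
Then $\Phi$ is a Schwartz function, its integer shifts are orthonormal, and $\sum_j\Phi(x-j)=1$. The function $\widetilde\Phi$ is bounded, and integration by parts gives
\begin{equation}\label{Hilb}
\widetilde\Phi(x)=\frac1{\pi x}+O(x^{-2}).
\end{equation}
For an integer $P\ge2$ and $j\in\Z$, put
\[
h_j(t)=P^{-1/2}\big(\Phi(t/P-j)\cos\pi t+\widetilde\Phi(t/P-j)\sin\pi t\big).
\]
Its frequencies are $\pm(\pi-\xi/P)$ with $0\le\xi\le4\pi/3$, so $h_j\in PW$. Also
\[
\langle h_j,s_k\rangle=h_j(k)=(-1)^kP^{-1/2}\Phi(k/P-j).
\]
The product $\Phi(x-j)\Phi(x-l)$ has its spectrum in $[-8\pi/3,8\pi/3]\subset(-2\pi P,2\pi P)$. Poisson summation therefore gives $\sum_kh_j(k)h_l(k)=\int\Phi(x-j)\Phi(x-l)\,dx$, and the $h_j$ are orthonormal. Let $\mathcal V$ be their closed span. The formula
\[
Jf=\sum_{j\in\Z}(-1)^jf(j)\,h_j
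\]
defines an isometry of $PW$ onto $\mathcal V$.

Denote the basis of Proposition~\ref{construct} by $\{u_j\}$. Let $U$ be the orthogonal operator on $PW$ that fixes $\mathcal V^\perp$ and sends $h_j$ to $Ju_j$. Our basis is
\begin{equation}\label{newphi}
\phi_k=Us_k=d_k+\sum_jh_j(k)\,Ju_j,\qquad\text{where}\quad d_k=s_k-\sum_jh_j(k)\,h_j .
\end{equation}
These series converge in $PW$, and hence pointwise. We have
\[
\|\phi_k-s_k\|_2^2\le4\sum_jh_j(k)^2\le C_0/P
\]
for an absolute constant $C_0\ge2$. We choose $P=\lceil C_0\varepsilon^{-2}\rceil$ and estimate the two parts of \eqref{newphi} separately.

Fix $t$, and put $x=t/P$ and $y=\lfloor x\rfloor+\frac12$. By \eqref{Hilb},
\[
|\Phi(x-l)|+\Big|\widetilde\Phi(x-l)-\frac1{\pi(y-l)}\Big|\lesssim\frac1{(1+|x-l|)^2}\qquad(l\in\Z).
\]
For $f\in PW$, the expansion of $f$ in the sinc basis shows that $\sum_l(-1)^lf(l)/(\pi(y-l))=\pm f(y)$. Hence
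\[
\sqrt P\,|Jf(t)|\lesssim|f(y)|+\sum_l\frac{|f(l)|}{(1+|x-l|)^2}.
\]
We apply this to $f=u_j$. Proposition~\ref{construct} and \eqref{conv} give
\[
\sum_j|Ju_j(t)|\lesssim P^{-1/2}I(\infty),\qquad |Ju_j(t)|\lesssim P^{-1/2}w(x-j).
\]
Using $\sum_k|h_j(k)|\lesssim\sqrt P$ in the first case, and \eqref{conv} and \eqref{wfacts} in the second, we obtain
\begin{equation}\label{secondpart}
\begin{split}
\sum_k\sum_j|h_j(k)\,Ju_j(t)|&\lesssim I(\infty),\\
\sum_j|h_j(k)\,Ju_j(t)|&\lesssim\frac1P\,w\Big(\frac{t-k}P\Big)\le w(t-k).
\end{split}
\end{equation}

To estimate $d_k$, put $z=k/P$. Then
\[
s_k(t)-d_k(t)=\frac{(-1)^k}P\sum_j\Phi(z-j)\big(\Phi(x-j)\cos\pi t+\widetilde\Phi(x-j)\sin\pi t\big).
\]
This is always $O(1/P)$. If $|x-z|\ge1$, then
\[
|\Phi(x-j)|+\Big|\widetilde\Phi(x-j)-\frac1{\pi(x-z)}\Big|\lesssim\frac{(1+|z-j|)^2}{(x-z)^2}.
\]
Indeed, for $|z-j|\le|x-z|/2$ this follows from \eqref{Hilb}. For the other $j$, the left side is bounded and the right side is at least $\frac14$. Since $\sum_j\Phi(z-j)=1$, it follows that for $|t-k|\ge P$,
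\[
s_k(t)-d_k(t)=\frac{(-1)^k\sin\pi t}{\pi(t-k)}+O\Big(\frac P{(t-k)^2}\Big).
\]
The main term is $s_k(t)$. Thus $|d_k(t)|\lesssim P/(t-k)^2$ for $|t-k|\ge P$, while $|d_k(t)|\le|s_k(t)|+C/P$ for $|t-k|<P$. As $|s_k(t)|\le\min\{1,1/(\pi|t-k|)\}$, we conclude that
\[
|d_k(t)|\lesssim w(t-k),\qquad\sum_k|d_k(t)|\le\frac2\pi\log P+C .
\]
Together with \eqref{secondpart}, the choice of $P$ and $I(\infty)\ge\frac12$, this proves (ii).

(iii) The lower bound is (i). Part (ii) with $\psi(r)=r^{1/3}$ gives the upper bound $\frac2\pi\log\varepsilon^{-2}+C$. It remains to check that the sinc basis itself has $\E\S_n\le\frac2\pi\log\log n+C$.

Outside $[-n,2n]$ the signal is at most $1$ in absolute value. Let $R=\lceil\log n\rceil$, and let $t\in[l,l+1)$ for an integer $l\in[-n,2n]$. The terms with $|k-l|\le R$ contribute at most $\frac2\pi\log R+C$. For the others, $1/(t-k)=1/(l-k)+O((l-k)^{-2})$, so they contribute at most $|V_l|+C$, where
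\[
V_l=\sum_{\substack{1\le k\le n\\|k-l|>R}}\frac{(-1)^ka_k}{l-k}.
\]
By \eqref{maxineq} with $v=2/R$ and $q=3n+1$, we have $\E\max_l|V_l|\le C$.
\end{proof}

\bigskip

The leading constant in Theorem~\ref{main} remains open. When $I(\infty)=\infty$ and $A$ is a fixed large number, does the least value of $\E\S_n/I(\log n)$ for random signs and orthonormal pulses satisfying \eqref{env} converge, and to what limit? Both of our propositions lose constant factors. An answer would seem to require a basis whose tails carry no more energy than the band edge forces.

\end{document}
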